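# A Short Proof That Learning Capacity Characterizes Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alabdulmohsin proved that a concept class has a finite Vapnik–Chervonenkis (VC) dimension exactly when some empirical risk minimization (ERM) rule for it has a vanishing learning capacity. In this paper, we derive this theorem directly from the definitions. First, we show that when ties are broken by a fixed order, the information that ERM retains about one training example is at most twice its ordinary generalization risk. Then, we bound that risk by expanding a product that equals zero and computing one variance. The proof uses no Sauer–Shelah lemma, exponential inequality, union bound, or entropy. The first step also converts classical VC bounds into capacity bounds. In particular, it removes the logarithm from the earlier bound and gives the optimal order $\sqrt{d/m}$ for dimension $d$ and sample size $m$.

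**Keywords:** statistical learning theory; learning capacity; VC dimension; empirical risk minimization; algorithmic stability

## 1. Introduction

### 1.1. Learning Capacity

A hypothesis can have nearly equal training and test errors while revealing all of its training data. For instance, a threshold on the real line can store the sample in its low-order digits [1, Proposition 6]. The *learning capacity* of [1] detects such behavior. It measures, in total variation, how far the hypothesis can be from being independent of a random training example.

The main theorem of [1] (Theorem 10; see also [2]) asserts that a concept class admits an ERM rule of vanishing capacity if and only if its VC dimension is finite. As the threshold example shows, uniform convergence does not by itself make the capacity small. It controls one loss function, whereas the capacity accounts for all bounded losses.

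### 1.2. The Approach

The earlier proofs count the hypotheses that an ERM rule can output from a doubled sample. We ask instead whether the output changes when *one* example is replaced. Error counts are integers, so under a fixed tie-breaking order, every change of output is worth at least one error. Such changes can therefore be charged to the ordinary generalization risk.

After this reduction, only the 0–1 loss remains. For that loss, every $d+1$ points miss some pattern, and we use this fact without any counting.

### 1.3. Paper Outline

Sections 2 and 3 give the notation and discuss earlier work. Section 4 contains the entire proof of the equivalence theorem. Its only outside ingredient, beyond elementary probability, is the well-ordering theorem, which serves to define the rule as in [1].

Section 5 concerns rates, which the equivalence does not require. There, with the help of classical estimates, we determine the optimal order of the capacity and recover the explicit bound of [1, Theorem 8].

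## 2. Notation

We follow the notation of [1], with random variables in boldface. The domain is $\mathcal Z$, the non-empty hypothesis space is $\mathcal H$, and $l:\mathcal Z\times\mathcal H\to\{0,1\}$ is a loss. A learning algorithm $\mathcal L$ maps a sample $\mathbf s=(\mathbf z_1,\dots,\mathbf z_m)$, drawn i.i.d. from $p(z)$, to a hypothesis $\mathbf h\in\mathcal H$. The true, empirical, and generalization risks are:

$$R(h)=\mathbb E_{\mathbf z\sim p}\,l(\mathbf z,h),\qquad R_{\mathbf s}(h)=\frac1m\sum_{i=1}^m l(\mathbf z_i,h),\qquad R_{gen}(\mathcal L)=\mathbb E\big[R(\mathbf h)-R_{\mathbf s}(\mathbf h)\big].$$

We write $\hat{\mathbf z}$ for the training example at a uniformly random position, and $\mathbf z'\sim p(z)$ for a fresh example independent of everything else. The indicator of an event is $\mathbb I\{\cdot\}$, and logarithms are natural.

As is implicit in [1], the loss and the learning rules under discussion are taken to be measurable, so that these quantities are defined. Some convention of this kind is needed for ERM even in VC dimension one [3].

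## 3. Related Work

The equivalence theorem, and the idea of breaking ties by a well-ordering, are due to Alabdulmohsin [1,2]. The proof of sufficiency in [1] partitions $\mathcal H$ according to its behavior on a doubled sample and shows that the output is the least element of its class. It then combines the Sauer–Shelah lemma, Hoeffding's inequality without replacement, a union bound, and an integration of the tail.

The shortest earlier route that we know of follows from Steinke and Zakynthinou [4]. Their Theorem 4.12 bounds the conditional mutual information of a suitable ERM rule by $d\log m+2$, and their Theorem 1.2 turns this into a guarantee for every bounded loss. A recent account appears in [5]. One can replace the information inequalities in that argument by Massart's lemma. Each version still rests on two separate results: a bound on the growth function and an exponential-moment inequality. The proof below needs neither.

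Comparing the optimality conditions of ERM on neighboring samples is a standard device in the study of stability. It underlies the equivalences between consistency and stability of the *loss* in [6–8]. Stability of ERM has also been studied for Donsker classes [9] and finite classes [10]. What Lemma 1 adds is that integrality and a fixed order make this comparison control the *identity* of the hypothesis, and hence the capacity.

In Lemma 2, the random signs are a form of classical symmetrization [11]. Encoding a missing pattern as a vanishing product comes from the algebraic proofs of the Sauer–Shelah lemma, such as [12]. Those proofs use the product to bound a dimension, whereas we average it against the signs. Lemma 3 is a version of the usual no-free-lunch argument [13].

## 4. Learning Capacity and the VC Dimension

### 4.1. Preliminary Definitions

**Definition 1** (Learning Capacity [1])**.** *The variational information $\mathcal J(\hat{\mathbf z};\mathbf h)$ is the total variation distance between the law of $(\hat{\mathbf z},\mathbf h)$ and the product of its marginals. The learning capacity is $C(\mathcal L)=\sup_{p(z)}\mathcal J(\hat{\mathbf z};\mathbf h)$.*

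The product of the marginals is the law of $(\mathbf z',\mathbf h)$. Hence:

$$\mathcal J(\hat{\mathbf z};\mathbf h)=\sup_f\big|\mathbb E f(\mathbf z',\mathbf h)-\mathbb E f(\hat{\mathbf z},\mathbf h)\big|\ \ge\ |R_{gen}(\mathcal L)|, \tag{1}$$

where $f$ ranges over measurable $\{0,1\}$-valued functions, one of which is $l$. Allowing values in $[0,1]$ does not change the supremum, because $f=\int_0^1\mathbb I\{f>t\}\,dt$. This is the characterization of uniform generalization in [1, Theorem 2].

**Definition 2** (VC Dimension)**.** *Points $z_1,\dots,z_n$ are shattered if $(l(z_1,h),\dots,l(z_n,h))$ takes all $2^n$ values as $h$ ranges over $\mathcal H$. The VC dimension $d$ is the supremum of such $n$.*

In binary classification, $\mathcal Z=\mathcal X\times\{-1,+1\}$, the hypotheses are maps $\mathcal X\to\{-1,+1\}$, and $l((x,y),h)=\mathbb I\{h(x)\ne y\}$. Once the labels are fixed, loss patterns and prediction patterns determine each other. So $d$ is the usual VC dimension of the concept class.

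**Definition 3** (Least ERM Rule)**.** *An ERM rule always outputs a minimizer of $R_{\mathbf s}$. Given a well-ordering $\preceq$ of $\mathcal H$, the least ERM rule outputs the $\preceq$-least minimizer.*

Minimizers exist because $R_{\mathbf s}$ takes finitely many values.

### 4.2. Replacing One Example

**Lemma 1.** *For every 0–1 loss, distribution, and sample size, the least ERM rule satisfies:*

$$\mathcal J(\hat{\mathbf z};\mathbf h)\le 2R_{gen}(\mathcal L).$$

**Proof.** Form $\mathbf s'$ from $\mathbf s$ by putting $\mathbf z'$ in the position of $\hat{\mathbf z}$, and let $\mathbf h'=\mathcal L(\mathbf s')$. Both

$$m\big(R_{\mathbf s}(\mathbf h')-R_{\mathbf s}(\mathbf h)\big)\qquad\text{and}\qquad m\big(R_{\mathbf s'}(\mathbf h)-R_{\mathbf s'}(\mathbf h')\big)$$

are non-negative integers. If both vanish, then each hypothesis is a minimizer on both samples, so $\mathbf h\preceq\mathbf h'\preceq\mathbf h$. When we add the two integers, the shared examples cancel. Therefore:

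$$\mathbb I\{\mathbf h\neq\mathbf h'\}\le\big[l(\mathbf z',\mathbf h)-l(\hat{\mathbf z},\mathbf h)\big]+\big[l(\hat{\mathbf z},\mathbf h')-l(\mathbf z',\mathbf h')\big]. \tag{2}$$

Each bracket is the loss on a fresh example minus the loss on a random training example, so each has mean $R_{gen}(\mathcal L)$.

Since $\hat{\mathbf z}$ is independent of $\mathbf s'$, the pair $(\hat{\mathbf z},\mathbf h')$ has the same law as $(\mathbf z',\mathbf h)$. Every $f$ in Equation (1) satisfies $|f(\hat{\mathbf z},\mathbf h')-f(\hat{\mathbf z},\mathbf h)|\le\mathbb I\{\mathbf h\ne\mathbf h'\}$. Applying Equation (2) and taking expectations proves the lemma. □

### 4.3. Missing Patterns

Next, we bound the generalization risk using only the definition of the VC dimension.

**Lemma 2.** *If $d<\infty$, then every deterministic algorithm $\mathcal L:\mathcal Z^m\to\mathcal H$ satisfies, for every distribution:*

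$$|R_{gen}(\mathcal L)|\le 2\,m^{-1/(2d+2)}.$$

**Proof.** Draw two i.i.d. samples $\mathbf w,\mathbf w'\in\mathcal Z^m$ and a uniform sign vector $\boldsymbol\sigma\in\{-1,+1\}^m$, all independently. Train on $\mathbf z_i=\mathbf w_i$ when $\boldsymbol\sigma_i=-1$, and on $\mathbf z_i=\mathbf w'_i$ otherwise. Put:

$$\mathbf u_i=2\,l(\mathbf w_i,\mathbf h)-1\in\{-1,+1\},\qquad \mathbf g=\frac1m\sum_{i=1}^m\boldsymbol\sigma_i\mathbf u_i.$$

Given $\boldsymbol\sigma$, the training sample is i.i.d. The point $\mathbf w_i$ is its $i$-th example if $\boldsymbol\sigma_i=-1$, and is fresh otherwise. Thus $\mathbb E[\boldsymbol\sigma_i\mathbf u_i]=\mathbb E[R(\mathbf h)-l(\mathbf z_i,\mathbf h)]$, which gives:

$$\mathbb E\,\mathbf g=R_{gen}(\mathcal L). \tag{3}$$

Now fix $\mathbf w=w$ and $\mathbf w'=w'$, so that only the signs are random, and let $k=d+1$. For each tuple $I=(i_1,\dots,i_k)\in\{1,\dots,m\}^k$, choose a pattern $b^I\in\{-1,+1\}^k$ that differs from $(2\,l(w_{i_t},h)-1)_{t\le k}$ for every $h\in\mathcal H$. It exists because no $k$ points, distinct or not, are shattered. The choice does not involve $\boldsymbol\sigma$. Since $\mathbf u_{i_t}=-b^I_t$ for some $t$:

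$$\prod_{t=1}^k\big(\boldsymbol\sigma_{i_t}\mathbf u_{i_t}+\boldsymbol\sigma_{i_t}b^I_t\big)=0. \tag{4}$$

Expand this product into $2^k$ terms and average each term over $I$. The term containing no $b$ averages to $\mathbf g^k$.

Any other term contains the factor $\boldsymbol\sigma_{i_t}b^I_t$ for some $t$. Hold the other $k-1$ indices fixed. As a function of $j=i_t$, the term has the form $\boldsymbol\eta\,c_j\boldsymbol\sigma_j$. Here, $c_j$ is the product of the $b$'s in the term, which is a non-random sign, and $\boldsymbol\eta$ is a random sign that does not depend on $j$. Hence:

$$\mathbb E\Big|\frac1m\sum_{j}\boldsymbol\eta\,c_j\boldsymbol\sigma_j\Big|\le\Big(\mathbb E\Big[\frac1m\sum_j c_j\boldsymbol\sigma_j\Big]^2\Big)^{1/2}=\frac1{\sqrt m}.$$

By the triangle inequality, the same bound holds after averaging over the other indices.

The $2^k$ averages sum to zero, so $\mathbb E|\mathbf g|^k\le 2^k/\sqrt m$. This holds for all $w$ and $w'$, and hence unconditionally. The lemma follows from Equation (3) and $|\mathbb E\,\mathbf g|^k\le\mathbb E|\mathbf g|^k$. □

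### 4.4. Random Labels

For the converse, a single distribution works against all ERM rules.

**Lemma 3.** *In binary classification, suppose that $\mathcal H$ shatters $n\ge1$ instances. Then every ERM rule, deterministic or randomized, satisfies:*

$$C(\mathcal L)\ge\frac12\Big(1-\frac1n\Big)^{m-1}.$$

**Proof.** Draw the instance uniformly from the shattered set and give it an independent uniform label. Then $R(h)=1/2$ for all $h$.

Let $\boldsymbol\Delta_x$ be the sum of the training labels at $x$. Because the set is shattered, an empirical risk minimizer predicts a majority label at each observed instance. So $R_{\mathbf s}(\mathbf h)=\frac12-\frac1{2m}\sum_x|\boldsymbol\Delta_x|$, and Equation (1) gives:

$$C(\mathcal L)\ge R_{gen}(\mathcal L)=\frac1{2m}\sum_x\mathbb E|\boldsymbol\Delta_x|. \tag{5}$$

Each of the $n$ instances occurs exactly once with probability $\frac mn(1-\frac1n)^{m-1}$, and in that case $|\boldsymbol\Delta_x|=1$. □

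Taking $n=d$ recovers the bound $\frac12(1-1/d)^m$ of [1, Theorem 9].

### 4.5. Equivalence Result

**Theorem 1** ([1, Theorem 10])**.** *Assume the Axiom of Choice. For a binary concept class $\mathcal H$ with the misclassification loss, these two conditions are equivalent:*

1. *Some ERM rule $\mathcal L$ for $\mathcal H$ has $C(\mathcal L)\to0$ as $m\to\infty$.*
2. *The VC dimension of $\mathcal H$ is finite.*

**Proof.** Suppose that $d<\infty$. Well-order $\mathcal H$ and let $\mathcal L$ be the least ERM rule. By Lemmas 1 and 2:

$$C(\mathcal L)\le4\,m^{-1/(2d+2)}\to0.$$

If $d=\infty$, then Lemma 3 applies for every $n$. Letting $n\to\infty$ gives $C(\mathcal L)\ge1/2$ for every ERM rule and every $m$. □

**Remark 1.** *Lemmas 1 and 2 do not use the classification setting. As in [1], a finite VC dimension therefore suffices for every 0–1 loss and every well-ordering.*

## 5. Rates for the Learning Capacity

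The rate supplied by Lemma 2 is slower than that of [1, Theorem 8]. However, the reduction in Lemma 1 loses at most a factor of two. Together with Equation (1), it shows that the least ERM rule satisfies:

$$R_{gen}(\mathcal L)\le\mathcal J(\hat{\mathbf z};\mathbf h)\le2R_{gen}(\mathcal L)$$

under each distribution. So any classical bound on the generalization risk can be substituted for Lemma 2. We use the following one, which played no part in Section 4.

**Fact 1** (Dudley [14]; see [15, Section 8.3])**.** *There is an absolute constant $c$ with the following property. If $\mathcal F\subseteq\{-1,+1\}^m$ is non-empty and has VC dimension at most $d$, where $d\ge1$, and $\boldsymbol\sigma$ is a uniform sign vector, then $\mathbb E\max_{u\in\mathcal F}\frac1m\sum_i\boldsymbol\sigma_iu_i\le c\sqrt{d/m}$.*

**Theorem 2.** *Let $1\le d\le m$. For any 0–1 loss class of VC dimension $d$, the least ERM rule has $C(\mathcal L)\le2c\sqrt{d/m}$. In binary classification, every ERM rule has $C(\mathcal L)\ge\frac14\sqrt{d/m}$.*

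**Proof.** In the proof of Lemma 2, once $\mathbf w$ is fixed, the vector $\mathbf u$ lies in a fixed set of VC dimension at most $d$. Fact 1 and Equation (3) give $R_{gen}(\mathcal L)\le c\sqrt{d/m}$, and Lemma 1 yields the upper bound.

For the lower bound, take $n=d$ in Equation (5) and write $\lambda=m/d\ge1$. Then $\mathbb E\boldsymbol\Delta_x^2=\lambda$ and $\mathbb E\boldsymbol\Delta_x^4=\lambda+3m(m-1)/d^2\le4\lambda^2$. By Hölder's inequality:

$$\mathbb E|\boldsymbol\Delta_x|\ge\frac{(\mathbb E\boldsymbol\Delta_x^2)^{3/2}}{(\mathbb E\boldsymbol\Delta_x^4)^{1/2}}\ge\frac{\sqrt\lambda}{2}.$$

Substituting this into Equation (5) completes the proof. □

Theorem 2 improves the order of the bound in [1, Theorem 8] but leaves the constant unspecified. The next statement implies that bound with its stated constants.

**Proposition 1.** *Let $1\le d\le m$. For any 0–1 loss class of VC dimension $d$, the least ERM rule satisfies:*

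$$C(\mathcal L)\le\frac1{\sqrt{2m}}+\sqrt{\frac{d\log(2em/d)}{m}}.$$

**Proof.** See Appendix A. □

## 6. Concluding Remarks

The equivalence between vanishing capacity and finite VC dimension follows from three elementary observations. A change in the least minimizer is worth at least one error, a missing pattern makes a product vanish, and ERM fits random labels on a shattered set. The first observation also explains the role of the well-ordering: it makes the training loss, up to a factor of two, the worst of all bounded losses for generalization.

## 7. Further Research Directions

Lemma 2 uses one missing pattern at a time, on tuples of length $d+1$. Can an identity like Equation (4), applied to longer tuples, give the order $\sqrt{d/m}$? This would make Theorem 2 as elementary as Theorem 1. We also do not know the best constant in Lemma 1.

## Appendix A. Proof of Proposition 1

This appendix follows the counting method of [1,4] and is included only for the constants. The simplification following the use of Lemma A.4 in [1, Appendix I] drops a factor of $\sqrt2$ from the square-root term. We recover that factor by balancing independent signs. Two standard results are used [13, Lemmas 6.10 and 26.8]:

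- *Sauer–Shelah.* A class of VC dimension $d\ge1$ has at most $(en/d)^d$ patterns on $n\ge d$ points.
- *Massart.* For a set of at most $K$ vectors of Euclidean norm at most $r$ and a uniform sign vector $\boldsymbol\xi$, we have $\mathbb E\max_v\sum_i\boldsymbol\xi_iv_i\le r\sqrt{2\log K}$.

Draw $\mathbf w_1,\dots,\mathbf w_{2m}$ i.i.d. and an independent uniform $\boldsymbol\xi\in\{-1,+1\}^{2m}$. Flip the first $\frac12|\sum_i\boldsymbol\xi_i|$ entries that carry the majority sign. The resulting vector $\boldsymbol\sigma$ has exactly $m$ entries of each sign. Train on the points with $\boldsymbol\sigma_i=-1$. Given $\boldsymbol\xi$, these form an i.i.d. sample, and the other points are fresh.

Fix $f$ as in Equation (1) and put $\mathbf v_i(h)=f(\mathbf w_i,h)-\frac12$. Each flip changes $\sum_i\boldsymbol\xi_i\mathbf v_i(h)$ by at most one, and the expected number of flips is at most $\frac12\sqrt{2m}$. Therefore:

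$$\mathbb Ef(\mathbf z',\mathbf h)-\mathbb Ef(\hat{\mathbf z},\mathbf h)=\frac1m\,\mathbb E\sum_i\boldsymbol\sigma_i\mathbf v_i(\mathbf h)\le\frac1{\sqrt{2m}}+\frac1m\,\mathbb E\sum_i\boldsymbol\xi_i\mathbf v_i(\mathbf h).$$

Now fix $\mathbf w$. If the outputs for two sign vectors have the same losses $l$ on all $2m$ points, then each is a minimizer on both training samples, so they coincide. Hence there are at most $K=(2em/d)^d$ possible outputs.

Each vector $\mathbf v(h)$ has norm $\sqrt{m/2}$, so Massart's lemma bounds the last expectation by $\sqrt{m\log K}$. Applying the result to both $f$ and $1-f$, and taking suprema over $f$ and $p(z)$, proves the proposition. □
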